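# Approximate Soft Baseline Bootstrapping Can Overfit: A Square-Root Law in the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement asks for a policy, trained on a fixed batch, that is unlikely to be much worse than a baseline. Soft-SPIBB (Nadjahi et al., 2019) limits the policy change in each state by a budget $\epsilon$, weighted by an error function. Its analysis treats one iteration with an error function that is logarithmic in the number of states $|\mathcal X|$. Further iterations require one that is about $\sqrt{|\mathcal X|}$ times larger. We study whether this gap is real, for a fixed discount factor and under the original assumption on error propagation. The answer depends on the solver. For every $k$ between the orders $\log(1/\epsilon)$ and $\epsilon^{-2}\log(1/\epsilon)$, we construct an MDP with $O(k)$ states and four actions on which Approx-Soft-SPIBB, with the logarithmic error function, loses $\Omega(\epsilon\sqrt{k/\log k})$ from iteration $k$ on. Its loss can thus be constant however small $\epsilon$ is, on baseline trajectories from which Exact-Soft-SPIBB obtains a constant gain. For independent samples with prescribed counts, we prove that the approximate algorithm loses $O(\epsilon\sqrt k)$ after $k$ iterations, and the exact one only $O(\epsilon)$ at convergence.

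## 1 Introduction

A policy trained offline is often meant to replace a system that already works. Safe Policy Improvement (SPI) methods therefore bound how far it can fall below that system, called the baseline. SPIBB (Laroche et al., 2019) does so by freezing the baseline on rarely observed state-action pairs. Soft-SPIBB (Nadjahi et al., 2019) allows changes everywhere, but charges for them in proportion to an error function. It comes with an exact solver and a greedy approximate one. The latter is the one its authors recommend and carry over to deep networks.

Nadjahi et al. state two safety bounds. The first uses a small error function $e_Q$ and applies to their algorithms after one iteration. The second allows any number of iterations, but needs an assumption on the counts and a much larger error function $e_P$. With $e_P$, substantially changing the probability of an action takes order $|\mathcal X|/\epsilon^2$ samples of it, instead of $\log|\mathcal X|/\epsilon^2$. The authors report that they found no more general bound for $e_Q$.

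To our knowledge, this question has remained open. Scholl et al. (2022) show that the assumption can fail, which limits the proof but gives no lower bound on the loss. They obtain an $e_Q$ guarantee for a modified algorithm with an additional advantage constraint. Wienhöft et al. (2023) and Engelen et al. (2026) state sharper upper bounds for the exactly optimized SPIBB policy, and Sharma et al. (2024) for another method with a hard count threshold. Brandfonbrener et al. (2021) observe that iterating on one batch exploits estimation errors.

Our contribution is to show that the two solvers have different answers. Approx-Soft-SPIBB can be driven to inspect one aspect of the sampling noise per iteration, remember it, and then improve only where the noise is favourable. Its loss then grows as the square root of the number of iterations, even though the assumption holds. As a result, $e_P$ cannot be reduced by more than a constant factor for this algorithm. For independent samples, we show that this growth is the worst possible up to a logarithm, and that $e_Q$ suffices for the exact solver.

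## 2 Background

### 2.1 Markov Decision Processes

Let $M^*=\langle\mathcal X,\mathcal A,P^*,R^*,\gamma\rangle$ be a finite MDP with initial state $x_0$ and rewards in $[-R_{max},R_{max}]$. Set $V_{max}=R_{max}/(1-\gamma)$. Episodes may end in a terminal state $\bot\notin\mathcal X$, which has value zero and carries no error. A dataset $\mathcal D$ with counts $N_{\mathcal D}(x,a)$ defines the maximum likelihood MDP $\widehat M$. For a known baseline $\pi_b$, we write
$$\Delta^\pi_M=V^\pi_M-V^{\pi_b}_M .$$

We consider two sampling schemes. With *independent samples*, positive counts are fixed in advance and all outcomes are drawn independently. With *baseline trajectories*, $\mathcal D$ consists of independent episodes of $\pi_b$, run from $x_0$ until termination.

The error functions have the form $e(x,a)=\alpha/\sqrt{N_{\mathcal D}(x,a)}$. With $\Lambda=\log(2|\mathcal X||\mathcal A|/\delta)$, the functions $e_Q$ and $e_P$ correspond to
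$$\alpha_Q=\sqrt{2\Lambda}\qquad\text{and}\qquad\alpha_P=\sqrt{2(\Lambda+|\mathcal X|\log2)} .$$
The assumption of Nadjahi et al. does not depend on $\alpha$.

**Assumption 1.** For some $\kappa<1/\gamma$ and all $(x,a)$,
$$\sum_{x',a'}P^*(x'|x,a)\,\pi_b(a'|x')\,e(x',a')\le\kappa\, e(x,a).$$

### 2.2 Soft Baseline Bootstrapping

A policy is *constrained* if $\sum_a e(x,a)|\pi(a|x)-\pi_b(a|x)|\le\epsilon$ in every state. Both algorithms perform policy iteration in $\widehat M$ from $\pi^{(0)}=\pi_b$. Exact-Soft-SPIBB solves a linear program in each state. It converges to a constrained policy $\pi^\odot$ that maximizes $V^\pi_{\widehat M}$ in every state.

Approx-Soft-SPIBB (Nadjahi et al., Pseudo-code 2) takes the following step in each state $x$, with $q=Q^{\pi^{(i)}}_{\widehat M}(x,\cdot)$ and $e_a=e(x,a)$.

1. Start from $p=\pi_b(\cdot|x)$ and $E=\epsilon$.
2. For each action $a^-$, in increasing order of $q$:
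   - choose $a^+$ maximizing $(q_a-q_{a^-})/e_a$;
   - move mass $\mu=\min\{p(a^-),\,E/(2e_{a^-}),\,E/(2e_{a^+})\}$ from $a^-$ to $a^+$;
   - subtract $\mu(e_{a^-}+e_{a^+})$ from $E$.
3. Call the resulting $p$ the *proposal*. Let $\pi^{(i+1)}(\cdot|x)$ be whichever of $p$ and $\pi^{(i)}(\cdot|x)$ has the larger average of $q$.

Ties are broken by a fixed order, and arithmetic is exact. From now on, $\pi^{(i)}$ denotes these approximate iterates. They are constrained, and their values in $\widehat M$ never decrease. Mass only moves to actions that are at least as good, so
$$\pi^{(i+1)}(\cdot|x)\cdot q\ \ge\ \max\{\pi^{(i)}(\cdot|x)\cdot q,\ \pi_b(\cdot|x)\cdot q\}. \tag{1}$$

### 2.3 Adaptive Data Analysis

An analyst who sees $k$ empirical means of a sample of size $n$ can combine them into a statistic with bias of order $\sqrt{k/n}$. An example is the boosting attack of Blum and Hardt (2015). Conversely, counting the possible transcripts bounds the bias (Blum and Hardt, 2015; Dwork et al., 2015). We borrow both ideas. Our setting has no analyst, so a fixed MDP must make the algorithm carry out the attack itself. In a similar spirit, Amir et al. (2021) make gradient descent overfit, and Fearnley and Savani (2015) make policy iteration evaluate circuits.

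Our upper bounds also use the absorbing-MDP technique of Agarwal et al. (2020). Their guarantee compares a planner with the optimal policy and degrades with its optimization error. It gives no safety bound for a planner that can stop far from the optimum, as Approx-Soft-SPIBB can.

## 3 Safety of Approximate and Exact Soft Baseline Bootstrapping

All proofs are in Appendix A.

### 3.1 Lower bound

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\kappa\in(1,1/\gamma)$. There are constants $c,C>0$, depending only on $\gamma$ and $\kappa$, with the following property. Let $\alpha,\epsilon>0$ and let $k$ be an integer such that*
$$C\log(2+\alpha/\epsilon)\le k\le c\,(\alpha/\epsilon)^2 .$$
*Then there are an MDP with four actions, a baseline, and a number of baseline trajectories such that, with probability at least $1-e^{-ck}$:*

1. *Assumption 1 holds with constant $\kappa$, and every pair has at least $(\alpha/\epsilon)^2/2$ samples.*
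2. *For every $i\ge k$, and hence also at convergence, Approx-Soft-SPIBB satisfies*
$$\Delta^{\pi^{(i)}}_{M^*}(x_0)\le-c\,\frac{\sqrt k}{\alpha}\,\epsilon V_{max}.$$
3. *On the same dataset, Exact-Soft-SPIBB satisfies $\Delta^{\pi^\odot}_{M^*}(x_0)\ge cV_{max}$.*

*The number of states depends only on $k$ and lies between $k$ and $31k$. The same conclusions hold for independent samples with suitable counts.*

In the remarks below, $\gamma$, $\kappa$ and $\delta$ are fixed.

*Remark 1 (no general bound holds for $e_Q$).* Take $\alpha=\alpha_Q$, $\epsilon$ small, and $k=\lfloor c\,\epsilon^{-2}\log(1/\epsilon)\rfloor$. Then $\log(1/\epsilon)\le\alpha^2=O(\log(1/\epsilon))$, so the theorem applies. The loss is a fraction of $V_{max}$ that does not vanish with $\epsilon$. Theorem 2 of Nadjahi et al. therefore cannot be extended to $e_Q$, even for their own algorithm. The occupancy term in that theorem does not absorb the loss, because it can be made arbitrarily small in our instance (Appendix A.4).

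*Remark 2 ($e_P$ has the right order).* Suppose that a choice of $\alpha$, as a function of the size of the MDP, guarantees a loss of at most $C'\epsilon V_{max}$ at convergence for every $\epsilon$. For large $k$, apply the theorem with $\epsilon=\alpha\sqrt{c/k}$. It gives $\alpha\ge c\sqrt k/C'$. No choice $\alpha=o(\sqrt{|\mathcal X|})$ is possible.

*Remark 3.* The loss is statistical. Every iterate improves on the baseline in $\widehat M$, so the approximation would cause no loss if the model were correct.

### 3.2 Upper bounds

**Theorem 2.** *Suppose that the samples are independent and Assumption 1 holds. For each $k\ge1$, with probability at least $1-\delta$, Approx-Soft-SPIBB satisfies in every state*
$$\Delta^{\pi^{(k)}}_{M^*}(x)\ge-\frac{\min\{\sqrt{3k}\,\alpha_Q,\ \alpha_P\}}{\alpha}\cdot\frac{1+\gamma}{(1-\gamma)^2(1-\kappa\gamma)}\,\epsilon V_{max}.$$

**Theorem 3.** *Under the same hypotheses, with probability at least $1-\delta$, Exact-Soft-SPIBB satisfies in every state*
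$$\Delta^{\pi^\odot}_{M^*}(x)\ge-\frac{\alpha_Q}{\alpha}\cdot\frac{3}{(1-\gamma)(1-\kappa\gamma)}\,\epsilon V_{max}.$$

*Remark 4.* Consider independent samples and MDPs with four actions and at most $S$ states. Suppose that $\min\{k,\lfloor S/31\rfloor\}$ is in the range of Theorem 1. Then the worst-case loss after $k$ iterations, under Assumption 1, is
$$\sqrt{\min\{k,S\}}\ \frac{\epsilon}{\alpha}\,V_{max}$$
up to a factor $O(\sqrt{\log S})$. For $k\ge S$, it is determined up to a constant. Thus the number of iterations interpolates between $e_Q$ and $e_P$.

*Remark 5.* Compared with the original multi-step bound, both theorems remove the occupancy term. Theorem 3 also replaces $e_P$ by $e_Q$ and saves a factor $1/(1-\gamma)$.

*Remark 6.* The exact step need not be expensive. Write each $\pi(a|x)$ as a convex combination of $0$, $\pi_b(a|x)$ and $1$. The local program becomes a linear multiple-choice knapsack problem with two coupling constraints. Such problems can be solved in linear time (Zemel, 1984).

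## 4 The Hard Instance

### 4.1 The approximate step contains a gate

We use four actions $a_0,a_1,g,h$. Fix $K\ge4$ and $0<\eta\le1/(8K^2)$, and let $\beta=1/(K^2+3)$. A state is *balanced* if its baseline is $(\beta,\beta,\beta,K^2\beta)$ and, in some common unit, $\epsilon=(2K^2+1)\beta$ and its errors are $(1,1,1,1/K)$ up to factors in $[1-\eta,1+\eta]$. These are the proportions that sampling from the baseline produces.

Given $q$, let $a^*$ be the better of $a_0$ and $a_1$. Put $G=|q_{a_0}-q_{a_1}|$ and $D=q_{a^*}-q_h$.

**Lemma 1.** *In a balanced state, suppose that*
$$D>0,\qquad |q_g-q_h|\le D/(4K),\qquad 3\eta D\le G\le D/2. \tag{2}$$

- *If $q_h<q_g$, the next policy plays $a^*$ with probability one.*
- *If $q_g<q_h$ and $G<\beta D/4$, a current policy that plays $a_0$ or $a_1$ with probability one is left unchanged.*

The order of two bad actions thus decides whether an improvement is made. Since these actions are never played, they can read values from anywhere in the MDP without affecting the value of the state.

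### 4.2 A network that overfits

Let $\lambda=\gamma^2$. A *latch* $v$ has an amplitude $A_v>0$, a base, two inputs $v^+$ and $v^-$, a threshold $\theta_v$, and a bit that is zero at time $0$. Its value is
$$[v]=A_v\cdot\mathrm{bit}(v)+\lambda\,[\mathrm{base}(v)],\qquad[\bot]=0 .$$
If $[v^+]-[v^-]>\theta_v$ at time $t$, the latch *fires*: its bit equals one from time $t+1$ on.

Fix an integer $m\ge1$ and a real $N\ge1$, and let $\tau_j=2^{j-m}/4$. We use the following latches. Omitted inputs are $\bot$.

| Latch | Amplitude | Base | Firing condition |
|---|---|---|---|
| clock $\mathsf c_j$, $j\le2m$ | $1$ | $\bot$ | $[\mathsf c_{j-1}]>1/2$; for $j=1$, $0>-1$ |
| probe $\mathsf p_j$, $j\le m$ | $\tau_j$ | $\bot$ | $[\mathsf p_{j-1}]>\tau_j/4$; for $j=1$, $0>-\tau_1$ |
| memory $\mathsf w_j$, $j\le m$ | $1$ | $\mathsf c_{m+j}$ | $[\mathsf s_j]-[\mathsf c_{j+1}]>\theta_j$ |
| leaf $\mathsf y_j$, $j\le m$ | $1/4$ | $\mathsf p_j$ | $[\mathsf w_j]>1+\lambda/2$ |
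| leaf $\bar{\mathsf y}_j$, $j\le m$ | $1/4$ | $\bot$ | $[\mathsf c_{m+j}]-[\mathsf w_j]>(1-\lambda)/2$ |

Let $\widehat p$ be the empirical distribution of $n\le2N$ draws from the $2m$ leaves. The *wires* $\mathsf s_1,\dots,\mathsf s_m$ carry the empirical mean of the leaf values:
$$[\mathsf s_j]=\gamma^j\sum_{\text{leaves }y}\widehat p(y)[y].$$
The memory thresholds are
$$\theta_j=\gamma^j\lambda\Big(\frac1{2m}\sum_{i\le j}\tau_i+\frac{\tau_1}{8mN}\Big).$$

At time $j$, the probe slightly raises the value of $\mathsf y_j$. The response of the empirical mean indicates whether $\mathsf y_j$ was oversampled, and $\mathsf w_j$ records the answer. Later, $\mathsf y_j$ is improved if the answer was yes, and $\bar{\mathsf y}_j$ otherwise.

**Lemma 2.** *No firing condition ever holds with equality, and the network is constant from time $2m+1$ on. The uniform mean of the final leaf values is always*
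$$v^*=\frac18+\frac{\lambda}{2m}\sum_j\tau_j .$$
*If the $n\ge4m$ draws are independent and uniform, the empirical mean of these values is at least $v^*+\frac1{400}\sqrt{m/n}$ with probability at least $1-6e^{-m/20000}$.*

The MDP of Theorem 1 implements this network with $m\approx k/2$ and $N$ of order $(\alpha/\epsilon)^2$. It has a single stochastic state-action pair, which draws a leaf. In $x_0$, the baseline almost always takes a sure reward, chosen between the true and the estimated value of going to that pair. The algorithm moves at least half of the probability to the overestimated action.

## 5 Conclusion

The two solvers of Soft-SPIBB obey the same constraint but do not have the same safety. Under Assumption 1 and with independent samples, the logarithmic error function suffices for the exact solver. For the approximate solver, the worst-case loss grows as the square root of the number of iterations, up to a logarithm, until the large error function becomes necessary.

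The lower bound is a worst-case statement about the published pseudo-code. It has small constants and uses reward differences that are exponentially small in $k$, so it does not predict behaviour on typical benchmarks. We leave open the optimal dependence on $\gamma$ and the logarithmic gap for $k\ll|\mathcal X|$. Our upper bounds are not proved for trajectory data.

## A Proofs

### A.1 Preliminaries

We use McDiarmid's inequality, which includes Hoeffding's. If changing one of $n$ independent variables changes $f$ by at most $d$, then
$$\mathbb P(f-\mathbb Ef\ge s)\le e^{-2s^2/(nd^2)}. \tag{3}$$

Let $P^\pi$ be the state transition matrix of $\pi$, and write $(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$. We also use the performance difference identities (see Nadjahi et al., Proposition 1):
$$\Delta^\pi_M=(I-\gamma P^\pi)^{-1}(\pi-\pi_b)Q^{\pi_b}_M=(I-\gamma P^{\pi_b})^{-1}(\pi-\pi_b)Q^\pi_M. \tag{4}$$

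### A.2 Proof of Lemma 1

Divide the masses and the budget by $\beta$. The masses become $(1,1,1,K^2)$ and the budget becomes $2K^2+1$. By (2), $g$ and $h$ are worse than both $a_0$ and $a_1$, so they are processed first.

**Every move goes to $a^*$.** Let $a^-\in\{g,h\}$ and $D^-=q_{a^*}-q_{a^-}\in[15D/16,17D/16]$. The score of $a^*$ in step 2 is at least $D^-/(1+\eta)$. The score of $g$ or $h$ is at most $D/(4(1-\eta))$, which is smaller. The score of the remaining action is at most $(D^--G)/(1-\eta)$, which is smaller because $G\ge3\eta D>2\eta D^-$. When $a^-$ is the worse of $a_0$ and $a_1$, only $a^*$ has a positive score. When $a^-=a^*$, the distribution does not change.

**Case $q_h<q_g$.** All the mass of $h$ is moved, because $2K^2(1+\eta)\le2K^2+1$. This costs at most $(K^2+K)(1+\eta)$ and leaves a budget of at least $K^2-K\ge12$. Each of the next two moves has mass one, and requires and costs at most $3$. The proposal is therefore $a^*$, the unique maximizer of $q$.

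**Case $q_g<q_h$.** The mass of $g$ is moved first, at a cost of at least $2(1-\eta)$. The mass moved from $h$ is then at most
$$\frac{2K^2-1+2\eta}{2(1-\eta)}\le K^2-\frac14 .$$
In the original units, the proposal keeps mass at least $\beta/4$ on $h$. Its value is at most $q_{a^*}-\beta D/4<q_{a^*}-G$, so it is rejected. ∎

### A.3 Proof of Lemma 2

**Dynamics.** Let $Z_j$ and $\bar Z_j$ be the numbers of draws equal to $\mathsf y_j$ and to $\bar{\mathsf y}_j$, each minus $n/(2m)$. Put
$$S_j=\sum_{i\le j}2^{i-j}Z_i,\qquad\chi_j=\mathbf 1\{S_j>0\}.$$

The bits of $\mathsf c_j$ and $\mathsf p_j$ become one exactly at time $j$. The conditions of $\mathsf y_j$ and $\bar{\mathsf y}_j$ cannot hold before time $m+j$. Hence, at times $t\le j$,
$$[\mathsf s_j]=\gamma^j\lambda\sum_{i\le t}\tau_i\,\widehat p(\mathsf y_i).$$
This is nondecreasing in $t$. The quantity $\sum_{i\le t}\tau_i\widehat p(\mathsf y_i)-\sum_{i\le j}\tau_i/(2m)$ is an integer multiple of $\tau_1/(2mn)$. It therefore never equals $\tau_1/(8mN)$, and exceeds this number exactly when it is positive. At $t=j$, it equals $\tau_jS_j/n$.

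At times $t>j$, we have $[\mathsf s_j]-[\mathsf c_{j+1}]\le-1/2<\theta_j$. So the bit of $\mathsf w_j$ equals $\chi_j$ from time $j+1$ on.

From time $m+j$ on, $[\mathsf w_j]=\chi_j+\lambda$. Thus $\mathsf y_j$ fires if $\chi_j=1$, and $\bar{\mathsf y}_j$ fires if $\chi_j=0$. The other one never fires. None of these comparisons is tied, and nothing changes after time $2m+1$. The uniform mean is $v^*$, and the empirical mean is $v^*+\Omega/(4n)$, where
$$\Omega=\sum_j\chi_jZ_j+\sum_j(1-\chi_j)\bar Z_j+\lambda S_m .$$

**The main term.** We have $Z_j=S_j-S_{j-1}/2$ with $S_0=0$, and $(2\chi_j-1)S_j=|S_j|$. It follows that
$$\sum_j(2\chi_j-1)Z_j\ge\frac12\sum_j|S_j|\ge\frac13\sum_j|Z_j| .$$

Each $Z_j$ is a centred binomial variable with variance $w\ge n/(4m)\ge1$ and fourth moment at most $3w^2+w\le4w^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\sqrt w/2$. With $s=\sqrt{mn}/100$, we obtain $\mathbb E\sum_j|Z_j|\ge25s$. By (3) with $d=2$, the sum is at least $24s$ except with probability $e^{-m/20000}$.

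**The other terms.** Both $U=\sum_jZ_j$ and $S_m$ are centred sums of $n$ independent variables in $[0,1]$.

Condition on which draws equal each $\mathsf y_j$. This fixes $U$ and the fraction $f$ of indices with $\chi_j=0$. The other $n/2-U$ draws are independent and uniform on the $\bar{\mathsf y}_j$. So $\sum_j(1-\chi_j)\bar Z_j$ has conditional mean $-fU$.

By (3), except with probability $5e^{-m/5000}$, we have $|U|\le s$, $|S_m|\le s$ and $\sum_j(1-\chi_j)\bar Z_j\ge-fU-s$. On all these events,
$$\Omega\ge\frac16\sum_j|Z_j|+\Big(\frac12-f\Big)U-2s\ge4s-\frac s2-2s\ge s .$$
Finally, $s/(4n)=\sqrt{m/n}/400$. ∎

### A.4 Proof of Theorem 1

Choose $K\ge4$ with $1+3/K<\kappa$, and set
$$L=20K^2,\qquad m=\lfloor(k-3)/2\rfloor,\qquad N=\big((2K^2+1)\beta\,\alpha/\epsilon\big)^2 .$$
Then $(\alpha/\epsilon)^2\le N\le4(\alpha/\epsilon)^2$. By the choice of $c$ and $C$, we may assume that $m\ge8$ and $N\ge8m$. All constants below, including those in $O(1)$, depend only on $\gamma$ and $\kappa$.

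**Step 1: the core.** Every core state has baseline $(\beta,\beta,\beta,K^2\beta)$. All rewards are deterministic.

A *relay* to a target is a state in which:

- $a_1$ and $a_0$ lead to the target, with rewards $0$ and $-1$;
- $h$ and $g$ terminate, with rewards $\rho$ and $\rho+1$, where $\rho$ is chosen for each relay in Step 2.

For $j\ge2$, the wire $\mathsf s_j$ is a relay to $\mathsf s_{j-1}$. The wire $\mathsf s_1$ is a relay in which $a_1$ leads to a uniformly random leaf and $a_0$ leads to $\mathsf y_1$. The pair $(\mathsf s_1,a_1)$ is the only stochastic pair of the MDP.

Each latch $v$ becomes a state whose four actions lead to four private relays:

| Action | $a_0$ | $a_1$ | $g$ | $h$ |
|---|---|---|---|---|
| Reward | $0$ | $A_v$ | $-LA_v-\lambda\theta_v$ | $-LA_v$ |
| Target of the relay | $\mathrm{base}(v)$ | $\mathrm{base}(v)$ | $v^+$ | $v^-$ |

The core has $5\cdot6m+m=31m$ states.

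**Step 2: baseline values.** We choose the rewards $\rho$ so that the first iteration initializes the network. For a large constant $B$, prescribe the baseline value $-B$ at all latches and wires. At each latch, prescribe
$$Q^{\pi_b}(v,\cdot)=-B+c_0+(0,\,-1,\,1-4K,\,-4K), \tag{5}$$
where $c_0\in[0,4K]$ makes the baseline average equal to $-B$. The private relay of action $a$ must then have value $(Q^{\pi_b}(v,a)-R^*(v,a))/\gamma=-B/\gamma+O(1)$.

Consider any relay, with prescribed value $u$. Its action $a_1$ has baseline value $q\in\{0,-\gamma B\}$. If $\rho=q-D_0$, the baseline average of its four action values is $q-(1-2\beta)D_0$. We therefore take
$$D_0=\frac{q-u}{1-2\beta}\ge(1-\gamma)B-O(1).$$
Fix $B$ so that $D_0\ge4K$ for all relays. The prescribed values now solve the Bellman equation of $\pi_b$ on the core. This also holds in $\widehat M$ once all pairs are observed, because all leaves have the same baseline value. All core rewards lie in $[-O(1),1]$.

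**Step 3: simulation.** Suppose that all core states are balanced and that the stochastic pair has at most $2N$ samples. For every setting of the bits, the table of Section 4.2 shows that:

- all values lie in $[0,2]$, and leaf values lie in $[0,1/2]$;
- the base and inputs of a latch $v$ have values in $[0,8A_v]$, and $|\theta_v|\le8A_v$.

Say that a policy *encodes* a setting of the bits if it plays $a_1$ at all relays and $a_{\mathrm{bit}(v)}$ at each latch $v$. Its values in $\widehat M$ at latches and wires are then those of the network. We check (2) in three situations.

- *At a latch, under $\pi_b$.* By (5), $a^*=a_0$, $G=1$, $D=4K$ and $q_g-q_h=1$.
- *At a relay, under $\pi_b$ or an encoding policy.* Here $a^*=a_1$, $G\in[1/2,3/2]$, $D\in[D_0,D_0+B+2]$ and $q_g-q_h=1$.
- *At a latch, under an encoding policy.* Here $a^*=a_1$, $G=A_v$, $D/A_v\in[L-7,L+9]$, and
$$q_g-q_h=\lambda\big([v^+]-[v^-]-\theta_v\big),\qquad|q_g-q_h|\le16A_v .$$
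 The choice of $L$ gives $16A_v\le D/(4K)$ and $G<\beta D/4$.

In all three, $D/G=O(1)$. Fix a constant $\eta\le1/(8K^2)$ small enough that $3\eta D\le G$ in all of them, and that
$$(1+3/K)(1+\eta)\le\kappa(1-\eta). \tag{6}$$
Then (2) holds throughout. By Lemma 1, the absence of ties, and induction, $\pi^{(t+1)}$ encodes the network at time $t$ for every $t\ge0$.

**Step 4: the rest of the MDP.** Put
$$\Gamma=\frac{\lambda}{1600}\sqrt{m/N},\qquad\sigma=\lambda v^*+\Gamma .$$
Since $m\ge8$, we have $0<\sigma\le3\lambda/16$.

Enumerate the core states as $x_1,\dots,x_M$. To bring data to them, add states $f_1,\dots,f_M$ with zero rewards. In $f_i$, action $h$ leads to $f_{i+1}$, where $f_{M+1}=\bot$, and the other three actions lead to $x_i$. In the initial state $x_0$:

- $h$ terminates with reward $\sigma$;
- $a_1$ leads to $\mathsf s_1$ with reward $0$;
- $g$ leads to $f_1$ and $a_0$ terminates, both with reward $-1/(1-\gamma)$.

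No reward exceeds $1$, so $g$ and $a_0$ have negative values in $x_0$ under every policy. There are $62m+1\in[k,31k]$ states. We may take $R_{max}\ge1$ to be a constant.

We define the baseline through nominal counts $\nu(x,a)$. Write $\nu(x)=\sum_a\nu(x,a)$ and $\pi_b(a|x)=\nu(x,a)/\nu(x)$.

In the core, take $\nu(x,\cdot)=(N,N,N,K^2N)$, which agrees with Step 1. Take $\nu(x_0,a_0)=\nu(x_0,a_1)=N$. The flow that these pairs send into any core state is at most $K^2N$. Indeed, a private relay is fed by one action of its latch. A latch or wire is fed by at most five states, each sending at most $2N$.

Let $d_i\in[3N,(K^2+3)N]$ be $\nu(x_i)$ minus this inflow. With $W=K^2(K^2+3)N$, set
$$\nu(f_i,a)=d_i/3\ \ (a\ne h),\qquad\nu(f_i,h)=W+\sum_{j>i}d_j,\qquad\nu(x_0,g)=W+\sum_jd_j .$$

Finally, fix any positive $\omega\le\Gamma/(8V_{max})$. Choose $\nu(x_0,h)$ so large that $\pi_b(h|x_0)\ge1-\omega$, and so that $\nu(x_0)$ is an integer. All nominal counts are at least $N$, flow is conserved at every state other than $x_0$, and
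$$|V^{\pi_b}_{M^*}(x_0)-\sigma|\le2\omega V_{max}\le\Gamma/4. \tag{7}$$
The discounted occupancies of $\pi_b$ from $x_0$ in $M^*$ and $\widehat M$ differ by at most $2\omega/(1-\gamma)$ in $\ell_1$ norm. Since $\omega$ may be arbitrarily small, this justifies the last claim of Remark 1.

**Step 5: the data.** Let $\mathcal E_1$ be the event that $|N_{\mathcal D}-\nu|\le\eta\nu$ at every pair. With independent samples, it holds for the counts $\lceil\nu\rceil$, as $N$ is large.

With baseline trajectories, use $\nu(x_0)$ episodes. Episodes terminate almost surely, so flow conservation gives $\mathbb EN_{\mathcal D}=\nu$. Let $Y$ count the visits of one episode to a given pair. A repeated visit requires choosing $a_0$ or $a_1$ at the next relay, which has probability $2\beta\le1/2$. Thus $\mathbb P(Y\ge i)\le2^{1-i}\,\mathbb EY$. For $|s|\le1/4$,
$$\mathbb Ee^{sY}\le1+s\,\mathbb EY+s^2\,\mathbb E[Y^2e^{Y/4}]\le\exp\big((s+C_0s^2)\,\mathbb EY\big),$$
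where $C_0=\sum_{i\ge1}i^2e^{i/4}2^{1-i}<\infty$. Chernoff's bound with $s=\pm\eta/(2C_0)$ and a union bound give
$$\mathbb P(\mathcal E_1^c)\le8|\mathcal X|\,e^{-\eta^2N/(4C_0)} .$$

Generate the outcomes of $(\mathsf s_1,a_1)$ in advance as an independent uniform sequence. Let $\mathcal E_2$ be the event that the estimate of Lemma 2 holds for its first $n$ terms, for every integer $n\in[N/2,2N]$. Then $\mathbb P(\mathcal E_2^c)\le12Ne^{-m/20000}$.

For suitable $c$ and $C$, the hypothesis on $k$ makes the sum of these two probabilities at most $e^{-ck}$. We work on $\mathcal E_1\cap\mathcal E_2$. There, every count is at least $N/2$, and each $e(x,a)$ equals $\alpha/\sqrt{\nu(x,a)}$ up to a factor in $[1-\eta,1+\eta]$. In the unit $\alpha/\sqrt N$, all core states are balanced.

**Step 6: claim 1.** If $x'\ne\bot$ is a possible successor of $(x,a)$, then $\nu(x')\ge\nu(x,a)$. Also $x'\neq x_0$, so three of its actions have baseline probability at most $K^{-2}$. Hence
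$$\sum_{a'}\frac{\pi_b(a'|x')}{\sqrt{\nu(x',a')}}=\frac{\sum_{a'}\sqrt{\pi_b(a'|x')}}{\sqrt{\nu(x')}}\le\frac{1+3/K}{\sqrt{\nu(x,a)}} .$$
Together with (6), this proves Assumption 1.

**Step 7: claim 2.** We first examine the proposal in $x_0$ when $q_{a_1}>\sigma$. In the unit $\alpha/\sqrt N$, the budget exceeds $3/2$ and all errors are at most $9/8$. The actions $a_0$ and $g$ are emptied first, by two moves of mass at most $\omega\le1/16$. A budget of at least $9/8$ remains, so $h$ then passes mass at least $1/2$ to $a_1$.

The proposal therefore has value at least $(\sigma+q_{a_1})/2$. All actions other than $a_1$ have value at most $\sigma$. Consequently,
$$\text{every distribution at least as good as the proposal gives }a_1\text{ mass at least }1/2. \tag{8}$$

For $i\ge2m+2$, the policy $\pi^{(i)}$ encodes the final network. Its leaf values are the same in $M^*$ and $\widehat M$. By Lemma 2,
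$$Q^{\pi^{(i)}}_{M^*}(x_0,a_1)=\lambda v^*=\sigma-\Gamma,\qquad Q^{\pi^{(i)}}_{\widehat M}(x_0,a_1)\ge\sigma+\Gamma .$$
For $i\ge k\ge2m+3$, (8) gives $\pi^{(i)}(a_1|x_0)\ge1/2$, and so $V^{\pi^{(i)}}_{M^*}(x_0)\le\sigma-\Gamma/2$. By (7), the loss is at least
$$\Gamma/4\ge c\sqrt k\,(\epsilon/\alpha)V_{max}.$$

**Step 8: claim 3.** Playing $a_1$ in a core state satisfies the constraint, since Lemma 1 shows that it is a possible proposal. Playing $a_1$ throughout the core encodes the setting in which all bits equal one. By Step 3, $a_1$ is then the unique greedy action in every core state. Thus $\pi^\odot$ plays $a_1$ throughout the core.

Every leaf now has value at least $1/4$. Hence $Q^{\pi^\odot}(x_0,a_1)\ge\lambda/4\ge\sigma+\lambda/16$ in both $M^*$ and $\widehat M$. By (8), $\pi^\odot(a_1|x_0)\ge1/2$.

The total mass of $\pi^\odot$ on $a_0$ and $g$ in $x_0$ is at most $\omega$. Otherwise, one of them would be above its baseline mass and one of $h,a_1$ below its own. Moving mass back would raise the value and lower the cost. Using (7),
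$$\Delta^{\pi^\odot}_{M^*}(x_0)\ge\frac\lambda{32}-2\omega V_{max}-\frac\Gamma4\ge\frac\lambda{64}\ge cV_{max}.$$
∎

### A.5 Error Bounds

For a vector $V$ and a pair $z$, define the residual
$$\xi^V(z)=\widehat R(z)-R^*(z)+\gamma\big(\widehat P(\cdot|z)-P^*(\cdot|z)\big)\cdot V,$$
where $R^*$ denotes the mean reward. For a policy $\pi'$, write $\xi^{\pi'}$ for the residual of $V^{\pi'}_{\widehat M}$. Call $\pi'$ *$\varphi$-accurate* if $|\xi^{\pi'}(z)|\le\varphi\,e(z)V_{max}$ for all $z$.

Let $M_{\pi'}$ be the MDP with transitions $P^*$ and rewards $R^*+\xi^{\pi'}$. By the Bellman equation, $\pi'$ has the same $V$ and $Q$ functions in $M_{\pi'}$ as in $\widehat M$.

**Lemma 3.** *Under Assumption 1, if $\pi'$ is $\varphi$-accurate and $\pi$ is constrained, then*
$$\|\Delta^\pi_{M_{\pi'}}-\Delta^\pi_{M^*}\|_\infty\le\zeta:=\frac{\varphi\,\epsilon V_{max}}{(1-\gamma)(1-\kappa\gamma)} .$$

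*Proof.* Values are linear in the rewards. The difference is thus $\Delta^\pi$ in the MDP with transitions $P^*$ and rewards $\xi^{\pi'}$. In that MDP, Assumption 1 gives
$$|Q^{\pi_b}(z)|\le\sum_{t\ge0}(\kappa\gamma)^t\,\varphi\,e(z)V_{max}.$$
Apply the constraint and the first identity in (4). ∎

We will use the following form of the absorbing-MDP construction. For $|u|\le V_{max}$, let $\widehat M_{z,u}$ be $\widehat M$ modified so that $z$ terminates with reward $u$. It has three properties.

- With independent samples, it is independent of the outcomes observed at $z$.
- The values of a fixed policy in it are bounded by $V_{max}$, and are affine in $u$ with slopes in $[0,1]$.
- For $u=Q^\pi_{\widehat M}(z)$, the values of $\pi$ in $\widehat M_{z,u}$ and in $\widehat M$ coincide, by uniqueness of the solution of the Bellman equation.

Also, for any $V$ with $\|V\|_\infty\le V_{max}$ that is independent of the outcomes at $z$, (3) gives
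$$\mathbb P\Big(|\xi^V(z)|>V_{max}\sqrt{2t/N_{\mathcal D}(z)}\Big)\le2e^{-t}. \tag{9}$$

### A.6 Proof of Theorem 2

**Accuracy with $\alpha_P$.** The residual is affine in $V$, so its absolute value over the cube $[-V_{max},V_{max}]^{\mathcal X}$ is largest at a vertex. Apply (9) with $t=\Lambda+|\mathcal X|\log2$ to all vertices and pairs. With probability at least $1-\delta$, every policy is $(\alpha_P/\alpha)$-accurate.

**Accuracy with $\sqrt{3k}\,\alpha_Q$.** Fix $z$ and the outcomes at all other pairs. Let $\mathcal F_0=\{\pi_b\}$. Let $\mathcal F_{i+1}$ consist of the policies obtained by one approximate step from some $\pi\in\mathcal F_i$ in some $\widehat M_{z,u}$. These sets do not depend on the outcomes at $z$, and $\pi^{(i)}\in\mathcal F_i$ by induction.

Fix $\pi$ and a state. The proposal depends only on the order of the actions and on comparisons between their scores. These are the signs of at most $(1+|\mathcal A|)\binom{|\mathcal A|}2\le|\mathcal A|^3/2$ affine functions of $u$. Between consecutive roots the proposal is constant, and the acceptance test adds at most one breakpoint. Each state thus contributes at most $|\mathcal A|^3+1$ breakpoints.

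Counting both the breakpoints and the intervals between them, the number of successors of $\pi$ is at most
$$2|\mathcal X|(|\mathcal A|^3+1)+1\le(2|\mathcal X||\mathcal A|)^3\le e^{3\Lambda}.$$
Therefore $\sum_{i<k}|\mathcal F_i|\le2e^{3(k-1)\Lambda}$.

For each of these policies the residual is affine in $u$, so it suffices to control $u=\pm V_{max}$. Apply (9) with $t=3k\Lambda$. The total failure probability over all pairs is at most $8|\mathcal X||\mathcal A|e^{-3\Lambda}\le\delta$. Outside this event, $\pi^{(0)},\dots,\pi^{(k-1)}$ are all $(\sqrt{3k}\,\alpha_Q/\alpha)$-accurate.

**From accuracy to safety.** Let $\varphi$ be the smaller of the two accuracy levels, and work on the corresponding event. Fix $i<k$, and put $M=M_{\pi^{(i)}}$ and $Q=Q^{\pi^{(i)}}_M=Q^{\pi^{(i)}}_{\widehat M}$. By (1) and the policy improvement theorem in $M$,
$$V^{\pi^{(i+1)}}_M\ge\pi^{(i+1)}Q\ge\pi_bQ=V^{\pi_b}_M+\gamma P^{\pi_b}\Delta^{\pi^{(i)}}_M .$$

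Let $\ell_i=\max_x\max\{0,-\Delta^{\pi^{(i)}}_{M^*}(x)\}$. Applying Lemma 3 to both $\pi^{(i)}$ and $\pi^{(i+1)}$ gives $\ell_{i+1}\le\zeta+\gamma(\ell_i+\zeta)$. Since $\ell_0=0$, we conclude that $\ell_k\le(1+\gamma)\zeta/(1-\gamma)$. ∎

### A.7 Proof of Theorem 3

Fix $z$ and the outcomes at all other pairs, and let $n=N_{\mathcal D}(z)$. Let $V_u$ be the optimal constrained value function in $\widehat M_{z,u}$. The constraint sets are polytopes that depend only on the counts. So each coordinate of $V_u$ is a maximum of finitely many affine functions of $u$, with slopes in $[0,1]$. By uniqueness of the solution of the constrained optimality equation, $V^{\pi^\odot}_{\widehat M}=V_u$ for $u=Q^{\pi^\odot}_{\widehat M}(z)$.

Writing $V_u'$ for the derivative, which exists almost everywhere, we have
$$F:=\sup_u|\xi^{V_u}(z)|\le|\xi^{V_0}(z)|+\int_{-V_{max}}^{V_{max}}\big|\big(\widehat P(\cdot|z)-P^*(\cdot|z)\big)\cdot V'_u\big|\,du .$$
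Bound each expectation by a standard deviation. The first term has mean at most $V_{max}/\sqrt n$, and the integrand has mean at most $1/(2\sqrt n)$. Thus $\mathbb EF\le2V_{max}/\sqrt n$.

Changing one sample changes $F$ by at most $2V_{max}/n$. By (3), and since $\alpha_Q\ge1$,
$$F\le(2+\alpha_Q)V_{max}/\sqrt n\le3\alpha_QV_{max}/\sqrt n$$
except with probability $e^{-\Lambda}$. A union bound over $z$ shows that $\pi^\odot$ is $(3\alpha_Q/\alpha)$-accurate with probability at least $1-\delta$.

The baseline is constrained, so optimality gives $(\pi^\odot-\pi_b)Q^{\pi^\odot}_{\widehat M}\ge0$. The policy $\pi^\odot$ has the same $Q$ function in $M_{\pi^\odot}$. The second identity in (4) therefore yields $\Delta^{\pi^\odot}_{M_{\pi^\odot}}\ge0$. By Lemma 3, $\Delta^{\pi^\odot}_{M^*}\ge-\zeta$ with $\varphi=3\alpha_Q/\alpha$. ∎
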